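# MAC design for infrastructure networks with Poisson traffic: reaching the cooperative capacity with selfish stations by holding packets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A WiFi Access Point can discipline a fixed set of saturated stations by dropping the acknowledgments of those that transmit too often. We ask what it can achieve when stations are anonymous, arrive as a Poisson process with one packet each, transmit for free, and minimize their own expected delay. We assume that all stations hear idle slots, failures and acknowledgments without error, and that an acknowledgment repeats a header chosen by the sender, at no cost in airtime. The Access Point knows the arrival rate, and commits to rules for suppressing acknowledgments and for holding received packets before forwarding them. We prove that under these assumptions selfishness costs no capacity. At every rate below the capacity of obedient stations, suitable rules admit an exact Nash equilibrium with bounded expected delay. No single station gains by any adaptive strategy, including jamming, lying and sending copies under new identities. The equilibrium is obtained from an optimization problem and is not explicit. We also show that no rule makes persistent access with probability below one such an equilibrium.**

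## I. Introduction

WiFi stations share the channel by waiting a random number of idle slots before they transmit. Nothing enforces this wait. A station with a programmable card can shorten it, and when several stations do so the channel is lost in collisions [2].

Tinnirello, Giarré and Neglia [1] observed that an infrastructure network has a natural arbitrator, since all traffic passes through the Access Point (AP). They consider saturated stations, each choosing a constant access probability. For upload traffic, they make an efficient operating point a Nash equilibrium (NE) by dropping acknowledgments (ACKs) of stations whose probability exceeds a threshold. The AP must recognize each station and observe it long enough to measure that probability.

Random access, however, is most useful when stations come and go. A station with one packet has no future service to lose, and it can use a new address at every attempt. For obedient stations of this kind, the basic quantity is the capacity, the largest arrival rate that can be served. On the classical slotted channel it is at least 0.487 packets per slot [3]. The question raised by [1] is then how much of this capacity an AP can preserve when stations are selfish.

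Earlier studies rely on features that are missing here. Repeated-game protocols [2], [4], [5] and intervention schemes [6] concern a fixed set of saturated stations. MacKenzie and Wicker [7] obtain stability under random arrivals from a positive transmission cost and a publicly known backlog. The closest model is that of Fiat, Mansour and Nadav [8], in which transmissions are free and each station minimizes its delay. That work and its continuations [9], [10] treat a single batch of known size.

In this paper we show that the whole capacity can be preserved, if the AP may hold packets as well as suppress ACKs. We assume Poisson arrivals at a known rate, error-free public feedback, and free headers that are repeated in ACKs. The AP commits to its rules, which include ceasing service after a sequence of outcomes that obedient stations cannot produce. To our knowledge, no published result gives a stable equilibrium at any positive rate for anonymous, delay-minimizing stations with free transmissions.

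The AP works in cycles. It forwards all packets of a cycle together, after a silent "roll call" has shown that nobody is still waiting. Stations then have a common interest in ending the cycle. That a symmetric optimum of a common-interest game is an equilibrium is a known principle [11], [12], [13], and deliberate delay is a known incentive device in queues [14]. Two difficulties remain. First, a station can ignore the roll call and enter the next cycle as a newcomer, so interests are not entirely common. Second, the only available penalty is delay, which must stay bounded on average, although the optimal protocol is unknown.

Section II defines the game and states the theorem. Section III studies the socially optimal cycle, section IV turns it into a stable equilibrium, and section V concludes.

## II. Contention with random traffic: a game-theoretic model

Time is divided into slots $t=1,2,\dots$. At the start of slot $a$, a number $n_a$ of stations arrive, each with one packet. The $n_a$ are independent Poisson variables of mean $\lambda>0$.

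A transmission lasts $\ell\ge1$ slots. It can start only in a *free* slot, that is, one not covered by an earlier transmission. Thus $\ell$ is the ratio between busy and empty slot durations in [1], and $\ell=1$ gives the classical collision channel.

### A. Station strategies and AP rules

In a free slot, a station may stay silent, send noise, or send its packet with any finite string as header. The AP keeps the slot *open*, or *closes* it by suppressing the ACK. The outcome is:

- *idle*, if nobody transmits;
- an *ACK*, which repeats the header, if the slot is open and the only transmission is a packet;
- a *failure*, otherwise.

The sequence of outcomes is the *history*. It is known to all stations, newcomers included.

A station is *pending* until its first ACK, but it may keep transmitting afterwards. The AP cannot identify a sender or tell a copy from a new packet. Dummy packets need no separate treatment, since a copy is at least as useful.

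A *plan* $\pi$ assigns an action to every history. A *protocol* $\sigma=(\sigma_a)$ gives, for each $a$, a distribution from which the stations arriving in slot $a$ draw their plans independently. This covers all adaptive randomized behavior.

A *suppression rule* $\rho$ decides from the history whether the next slot is open. We call $(\rho,\sigma)$ a *design*. A *mechanism* consists of $\rho$ and a rule that decides, from the history so far, when each acknowledged packet is forwarded to the external network.

### B. Station cost and Nash equilibria

The *delay* of a station is the time from its arrival until the first copy of its packet is forwarded. It is infinite if this never happens.

As usual in Poisson games [15], a station sees the others as a full Poisson population. Its cost $J_a(\pi)$ is therefore the expected delay of one added station, which arrives in slot $a$ and uses $\pi$ while all others follow $\sigma$. The protocol is an NE if $J_a(\sigma_a)\le J_a(\pi)$ for all $a$ and $\pi$. It is *stable* if $\sup_aJ_a(\sigma_a)<\infty$.

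*Remark 2.1:* Adding a station that arrives in slot $a$ and follows $\sigma_a$ multiplies the law of the population by $n_a/\lambda$. Indeed, $nP(n_a=n)=\lambda P(n_a=n-1)$.

The persistent access studied in [1] cannot be an equilibrium with finite delay if its access probability is below one, even when that probability adapts to the history. The argument is related to [10, Corollary 4].

*Proposition 2.1:* Suppose that, after every history, a new station is silent in its first slot with positive probability. Then no mechanism makes $\sigma$ an NE with finite costs.

*Proof:* Assume the contrary and let $f_a=a+J_a(\sigma_a)$. A plan can be chosen separately after each history $h$ that precedes slot $a$. Hence, for each $h$ of positive probability, $\sigma_a$-almost every plan is optimal given $h$, and one of these plans is silent in slot $a$. Joining them gives an optimal plan that is always silent in slot $a$. A station arriving in slot $a+1$ obtains the same forwarding time from this plan. Thus $f_{a+1}\le f_a$ for all $a$, which contradicts $f_a\ge a$. ■

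The proof uses nothing about the AP, so it also covers random ACK dropping.

### C. Cooperative capacity

Call a rate *sustainable* if, under some design, the expected number of stations pending after slot $t$ is $o(t)$ along a subsequence. No incentive condition is imposed. The *cooperative capacity* $C=C(\ell)$ is the supremum of the sustainable rates. Classical algorithms are designs that use neither headers nor suppression, so $C(1)\ge0.487$ [3, Section 4.3].

*Theorem 2.1:* In the model above, for every $\ell\ge1$ and every $0<\lambda<C$, there is a mechanism, depending on $\ell$ and $\lambda$, that has a stable NE. For $\lambda>C$, no mechanism has one.

The second claim is immediate. If expected delays are at most $K$, Remark 2.1 and Markov's inequality bound the expected backlog after slot $t$ by $\lambda\sum_{i\le t}K/i=o(t)$. Sections III and IV prove the first claim.

### D. Truthful designs

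The *log* of a station lists its arrival slot and its transmissions, the current one included, each marked as packet or noise. A design is *truthful* if every station uses its log as header and stays silent after its first ACK. The following revelation argument shows that nothing is lost by this restriction.

*Proposition 2.2:* For every design $(\rho,\sigma)$ there is a random truthful design, indexed by a variable $\xi$, in which a *virtual history* is computed from $\xi$ and the real history. Averaged over $\xi$, the virtual history, the slots of first ACKs and the logs up to those slots have the same joint law as the history, first ACKs and logs under $(\rho,\sigma)$.

*Proof:* For each history $g$ and each log $y$ with arrival slot $a$, draw a plan $\xi(g,y)$ from $\sigma_a$ conditioned on producing $y$ along $g$. The draws are independent, and arbitrary if the condition has probability zero. Their values are part of the new design.

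Each station draws a private plan from $\sigma$. While pending, it takes the kind of action that this plan prescribes after the virtual history, using its log as header. It is silent in slots that are not virtually free. When it is acknowledged with log $y$ after virtual history $g$, it falls silent and is replaced by a *ghost* that follows $\xi(g,y)$. Everybody can compute the actions of the ghosts.

The AP closes a slot if $\rho$ closes it after the virtual history, or if an existing ghost transmits in it. The virtual outcome is then determined as follows.

- If no existing ghost transmits, it is the real outcome, with any header replaced by the one prescribed by the new ghost's plan.
- If some ghost transmits and the real slot is idle, it is the outcome produced under $\rho$ by the ghosts alone.
- Otherwise it is a failure.

The virtual run is thus a run of $(\rho,\sigma)$ in which each private plan is exchanged for $\xi(g,y)$ at the first ACK. Until then, the private plan has affected the run only through $y$. Given the run so far and the other plans in use, it has the same law as the unused draw $\xi(g,y)$. The exchanges therefore preserve the law of the run. ■

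## III. The socially optimal cycle

Fix $\lambda<\mu<\lambda_1$ with $\lambda_1$ sustainable, and set

$$M=\left\lceil\frac{2\mu}{\mu-\lambda}\right\rceil,\qquad \eta=\frac1{16M^2}.$$

### A. ACK suppression and roll calls

Group the slots into *rounds* of $B$ slots. Let $m=\lceil\mu B\rceil$, $d=m-\lambda B$ and $d'=(1-\eta)d$. Since $\lambda B/m\le\lambda/\mu$,

$$2m\le Md. \tag{1}$$

We choose $B$ in Proposition 3.1, and a further integer $D\ge1$ in section IV.

We now let $\rho$ mark some closed slots as *roll calls*. A design is *admissible* if:

(a) after $m$ ACKs in a round, the remaining slots of that round are closed;

(b) every roll call is a free slot and is the last slot of a round $k\ge2D$;

(c) every pending station transmits in every roll call.

It suffices to check these conditions on runs that can occur, since the remaining choices can be adjusted at no cost.

A *cycle* starts with no stations and ends at the first idle roll call. By (c), nobody is pending at its end. If it contains $F$ rounds and $N$ roll calls, its *social cost* is

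$$Y=F+N\le2F.$$

The charge for roll calls will ensure that they are held only when they are likely to be idle. The cap (a) will rule out heavy tails of $F$.

### B. Load estimation and restart

We first construct a continuation that clears any backlog at nearly the rate allowed by the cap. Estimating a backlog and then splitting it into groups is a classical idea [16].

*Proposition 3.1:* There are $B$ and $K_0\ge1$, independent of $D$, with the following property. After any round $k\ge2D$, the AP and the stations can switch to an admissible continuation, the *restart*, which does not use the number $q$ of pending stations and whose expected further cost is at most

$$q/d'+K_0. \tag{2}$$

*Proof:* Put $\varepsilon=\eta/M$, so that $2\varepsilon m\le\eta d$ by (1). In the restart, acknowledged stations are silent and unused slots are closed.

*Serving a group.* By Proposition 2.2, there are arbitrarily large $t$ and truthful designs whose expected backlog after slot $t$, at rate $\lambda_1$, is $o(t)$. Let $B=t+2\ell$ and $\nu=\lambda_1t$.

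A group of stations is served in one round. Each member picks a fictitious arrival slot uniformly from $\{1,\dots,t\}$. The truthful design is run in slots $\ell+1,\dots,\ell+t$ of the round, and is stopped after $m$ ACKs. Slots $\ell+1$ and $B$ are then always free. If the group size $U$ is Poisson with mean $\nu$, the expected number of ACKs is at least $m-E(m-U)^+-o(t)$. Since $\mu<\lambda_1$, we can fix $t$ so that this is at least $(1-\varepsilon)m$.

*Phases.* The restart repeats the following phase. Only the $n$ stations pending at its start take part, except in the roll call.

1. For $j=1,2,\dots$, make $j$ tests, one per round, in a closed slot at position $\ell+1$. In each test, every participant transmits with probability $1-2^{-1/j^3}$. Stop at the first level $j=I$ at which more than half of the tests are idle.
2. Each participant joins one of $r=\lceil I^3/\nu\rceil$ groups uniformly at random. Serve these groups in $r$ rounds.
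3. In one more round, each participant still pending sends its packet with probability $1/2$ in an open slot at position $\ell+1$. The last slot is a roll call.

A test at level $j$ is idle with probability $2^{-n/j^3}$. For fixed $\theta\in(0,1)$, Hoeffding's inequality gives $c>0$ such that

$$P(I>j)\le e^{-cj}\quad\text{if } j^3\ge(1+\theta)n,$$

$$P(I=j)\le\min\{e^{-cj},\,j2^{-n/j^3}\}\quad\text{if } j^3\le(1-\theta)n.$$

By dominated convergence, the sum of the second bounds tends to zero as $n\to\infty$. Hence $EI^3<\infty$ for every $n$, and $I^3/n\to1$ in $L^1$.

The phase costs $Z=I(I+1)/2+r+2$, so $EZ/n\to1/\nu$. Given $r$, each group size is binomial with parameters $n$ and $1/r$. Its total variation distance from the Poisson law of mean $\nu$ is at most $n/r^2+|n/r-\nu|$, which tends to zero in probability. Since $r/n\to1/\nu$ in $L^1$, there is $n_0$ such that, for $n>n_0$, the expected number of ACKs in the phase is at least $(1-2\varepsilon)m\,EZ$.

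The phase length is independent of the new arrivals, so their expected number is at most $\lambda B\,EZ$. The backlog $n'$ after the phase therefore satisfies, for some constant $K'$,

$$E[n'+d'Z]\le n+K'\mathbf 1\{n\le n_0\}. \tag{3}$$

From any $n\le n_0$, the cycle ends within $n_0+1$ phases with probability at least some $p>0$. It suffices that nobody arrives and that step 3 succeeds whenever a participant remains. The expected number of phases starting with $n\le n_0$ is thus at most $(n_0+1)/p$. Summing (3) over the phases gives (2). ■

### C. The optimal design

*Proposition 3.2:* The minimum of $EY$ over all admissible designs is finite and is attained by a truthful design.

*Proof:* Staying silent for $2D$ rounds and then restarting has finite cost.

Apply Proposition 2.2 to an admissible design, marking roll calls according to the virtual history. Real transmissions and ACKs are also virtual ones, and pending stations act as before. The new design is therefore admissible, and its cycle ends no later than the virtual one. Some value of $\xi$ gives a truthful design of no greater expected cost.

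A rule $\rho$, with its marks, is a point of a countable product of finite sets. The same holds for a truthful plan, since its headers are determined. With the weak topology on each $\sigma_a$, truthful designs form a compact space, in which (a)–(c) define a closed subset.

Under truthful designs only finitely many histories of a given length can occur. The law of the first $k$ rounds thus depends continuously on finitely many values of $\rho$ and finitely many Poisson means. Since $EY$ is the supremum over $k$ of the expected cost of the first $k$ rounds, it is lower semicontinuous and attains its minimum. ■

From now on, $(\rho,\sigma)$ is such an optimal truthful design. After every history of probability zero, we let $\rho$ close the slot and hold no roll call. This changes neither admissibility nor cost.

The next result shows that, at a roll call, a pending station has learned nothing from its earlier deviations.

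*Proposition 3.3:* Let $h$ be a history followed by a roll call.

(i) Given $h$, the roll call is idle with probability at least $1/K_0$.

(ii) Given $h$, the number of stations pending in the roll call is Poisson with mean at most $\ln K_0$.

(iii) Add a station with any plan, which along $h$ transmits only in failure slots. The conditional law of the other stations, given $h$, is unchanged.

*Proof:* Remove the roll-call mark after $h$, keep the slot closed and the plans unchanged, and restart if the slot is idle. Given $h$, this saves one unit and adds at most $K_0P(\text{idle}\mid h)$. Optimality gives (i).

The stations that have arrived by the roll call form a Poisson process of *types* $(a,\pi)$. Run each type against $h$, and define the following disjoint classes.

- $\mathcal P$ contains the types that transmit in no slot of $h$ other than failure slots.
- For each ACK slot $s$, $\mathcal A_s$ contains the types whose first transmission outside the failure slots is a packet in slot $s$, with the header shown in $h$.
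- $\mathcal N$ contains all other types.

By induction on the slots, a population produces $h$ exactly when both of the following hold:

(α) it has no station in $\mathcal N$ and exactly one in each $\mathcal A_s$;

(β) in each failure slot of $h$, its transmissions suffice to cause a failure.

The pending stations are then those in $\mathcal P$. Headers are true logs, so all types in one class $\mathcal A_s$ have the same transmissions along $h$. By (i), $h$ can occur with no station in $\mathcal P$. The transmissions of the classes $\mathcal A_s$ alone therefore satisfy (β). Further transmissions cannot undo a failure, so (α) implies (β).

Conditioning on $h$ is thus conditioning on (α), which does not involve $\mathcal P$. The number of pending stations is Poisson with some mean $x$, and $e^{-x}\ge1/K_0$. This proves (ii). With the added station of (iii), the other stations again produce $h$ exactly when (α) holds, which proves (iii). ■

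A finite mean cycle length does not give bounded delay, because a station is more likely to arrive in a long cycle. We need a second moment, and we obtain it from optimality together with the cap.

*Proposition 3.4:* Under the optimal design:

(i) $E(F-k)^+=O(k^{-2})$, and hence $EF^2<\infty$.

(ii) There is $K_1\ge1$, independent of $D$, with the following property. Let $h$ be followed by a roll call in round $k_0$, and add a station that arrives in that slot and follows $\sigma$. Given $h$, the expected cost of this roll call and of all later rounds and roll calls is at most $K_1$.

*Proof:* We treat both cases together. In case (ii), we first consider the population without the added station. We condition on $h$ and renumber the rounds so that round $k_0$ becomes round 0.

Let $Q_k$ be the backlog after round $k$ and $S_k$ the number of ACKs in round $k$. Let $A_k$ be $Q_0$ plus the arrivals in rounds $1,\dots,k$. By Proposition 3.3, $A_k$ is Poisson with mean at most $\ln K_0+\lambda Bk$. Define

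$$H_k=E(F-k)^+,\qquad p_k=P(F>k),$$

$$u_k=E[Q_k;F>k],\qquad w_k=E\sum_{k<i\le F}(m-S_i).$$

The terms $m-S_i$ are nonnegative by (a). Every ACK removes a pending station, and $Q_F=0$. Wald's identity therefore gives

$$dH_k=u_k+w_k. \tag{4}$$

Let $k\ge1$, and in case (i) let $k\ge2D$. Restarting after round $k$ cannot lower the cost, so

$$H_k\le u_k/d'+K_0p_k. \tag{5}$$

Together, (4) and (5) give

$$w_k\le\eta dH_k+dK_0p_k. \tag{6}$$

For $n\ge k$, on the event $F>n$,

$$Q_n\le A_n-m(n-k)+\sum_{k<i\le n}(m-S_i).$$

Take expectations on this event, add $w_n$ and use (4). Since the terms $m-S_i$ are nonnegative,

$$dH_n\le w_k+E\big(A_n-m(n-k)\big)^+. \tag{7}$$

Set $n=Mk$. By (1), $m(n-k)\ge(\lambda B+d/2)n$, so the last term of (7) is exponentially small in $k$. With (6), we obtain

$$H_{Mk}\le\eta H_k+K_0p_k+Ke^{-ck},$$

where $K,c>0$ depend on neither $D$ nor $h$. Apply this at $2k$, using $H_{2k}\le H_k$ and $p_{2k}\le H_k/k$. For $k\ge K_0/\eta$, it follows that

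$$(2Mk)^2H_{2Mk}\le\tfrac12k^2H_k+4M^2Kk^2e^{-2ck}. \tag{8}$$

Let $z=\lceil K_0/\eta\rceil$ in case (ii), and $z=\max\{\lceil K_0/\eta\rceil,2D\}$ in case (i). By (5), $H_z\le(\ln K_0+\lambda Bz)/d'+K_0$. By (8), $k^2H_k$ is bounded along $k=z(2M)^i$, and hence for all $k\ge z$ by monotonicity. For $k<z$ we have $H_k\le z+H_z$. Since $EF^2\le2\sum_{k\ge0}H_k$, this proves (i).

In case (ii), the resulting bound on $EF^2$ depends on neither $D$ nor $h$. The cost in question is at most $1+2F$. By Remark 2.1 and the Cauchy–Schwarz inequality, its expectation with the added station is at most

$$\lambda^{-1}\sqrt{(\lambda+\lambda^2)\,E(1+2F)^2},$$

which proves (ii). ■

### D. Best responses within a cycle

Let $G_a(\pi)$ be the expected social cost when one station, arriving in slot $a$ and using $\pi$, is added to the optimal design. If the cycle ends before slot $a$, this station has no effect.

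For finite games, the next statement follows by shifting a small probability to $\pi$ [13]. Here two stations using $\pi$ might block the channel forever, so we combine the shift with a late restart.

*Proposition 3.5:* If $\pi$ satisfies (c), then $G_a(\pi)\ge G_a(\sigma_a)$. The plan $\pi$ need not be truthful.

*Proof:* Assume $G_a(\pi)<\infty$. For $L\ge\max\{2D,a\}$, let a superscript $L$ indicate that everybody, including any added station, restarts after round $L$ if the cycle is still running. By (2), (4) and Proposition 3.4(i),

$$EY^L-EY\le u_L/d'+K_0p_L=O(L^{-2}). \tag{9}$$

In the restarted design, let each station arriving in slot $a$ use $\pi$ with probability $\delta$. This design is admissible. Let $f(n,j)$ be its expected cost, given that $n_a=n$ and that exactly $j$ of these stations were selected to use $\pi$. By (2),

$$0\le f(n,j)\le2L+(n+\lambda BL)/d'+K_0.$$

Given $n$, the probabilities of $j=0$, $j=1$ and $j\ge2$ differ by at most $n^2\delta^2$ from $1-n\delta$, $n\delta$ and $0$. The identity in Remark 2.1 gives

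$$E[n_af(n_a,1)]=\lambda G_a^L(\pi),\qquad E[n_af(n_a,0)]=\lambda G_a^L(\sigma_a).$$

Optimality therefore implies

$$EY\le EY^L+\delta\lambda\big(G_a^L(\pi)-G_a^L(\sigma_a)\big)+O(L\delta^2).$$

Taking $\delta=L^{-3/2}$ and using (9), we obtain

$$G_a^L(\sigma_a)\le G_a^L(\pi)+O(L^{-1/2}). \tag{10}$$

By Fatou's lemma, $\liminf_L G_a^L(\sigma_a)\ge G_a(\sigma_a)$. In the run with the added station using $\pi$,

$$G_a^L(\pi)\le G_a(\pi)+E\big[(A_L+1)/d'+K_0;\,F>L\big].$$

In this run $EF<\infty$, so $LP(F>L)\to0$. Hence

$$E[A_L;F>L]\le2\lambda BL\,P(F>L)+E(A_L-2\lambda BL)^+\to0.$$

Letting $L\to\infty$ in (10) proves the claim. ■

## IV. Forwarding mechanism: design and evaluation

### A. The holding rule

Fix an integer $D>K_0K_1$. This is possible because neither constant depends on $D$.

The AP and the stations run the optimal design in consecutive cycles. Slots, histories and logs are counted from the start of the current cycle. Let cycle $j$ end with round $T_j$, where $T_0=0$, and let it have $N_j$ roll calls and social cost $Y_j$. Define

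$$X_1=0,\qquad X_{j+1}=(X_j+N_j-D)^+. \tag{11}$$

All packets acknowledged in cycle $j$ are forwarded at the end of round

$$R_j=T_j+N_j+X_j=(T_{j-1}+X_j)+Y_j. \tag{12}$$

The term in parentheses is fixed before the cycle starts. A station acknowledged in the cycle therefore pays its social cost, up to a term it cannot influence. Moreover, every cycle lasts at least $2D$ rounds, so

$$R_{j+1}\ge T_j+2D+X_{j+1}\ge R_j+D. \tag{13}$$

Copies sent in later cycles are thus useless, and missing a cycle costs at least $D$ rounds.

### B. Equilibrium

*Proposition 4.1:* Under this mechanism the protocol is an NE.

*Proof:* Consider an added station. Condition on the history up to the start of the cycle $j$ in which it arrives. Let $a$ be its arrival slot within that cycle, and $\pi$ its plan from then on.

Suppose first that $\pi$ satisfies (c). The cycle cannot end while the station is pending, so by (12) and (13) its forwarding round is a constant plus $Y_j$. Runs in which the cycle ends before slot $a$ contribute the same finite amount to $G_a(\pi)$ and $G_a(\sigma_a)$. Proposition 3.5 therefore shows that $\pi$ is no better than $\sigma_a$.

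For an arbitrary $\pi$, let $\tau$ be the first roll call of cycle $j$ at which the station is pending and silent. Define a strategy $\hat\pi$ that follows $\pi$ before $\tau$. From $\tau$ on, it behaves as a station that has just arrived and follows $\sigma$, with a new log. This is a mixture of plans satisfying (c). It suffices to show that $\hat\pi$ is at least as good as $\pi$.

The two strategies give the same delay if there is no such $\tau$. Otherwise, condition on the history $h$ before $\tau$. Let $y$ be $X_j$, plus the absolute index of the round containing $\tau$, plus the number of earlier roll calls in the cycle.

The station is pending, so it has transmitted only in failure slots. By Proposition 3.3(iii), the other stations have the same conditional law as if it had been absent. Proposition 3.4(ii) then bounds its expected forwarding round under $\hat\pi$ by $y+K_1$.

Under $\pi$, the forwarding round is always at least $y$. With probability at least $1/K_0$ the roll call is idle. The station then misses the cycle, and by (13) its forwarding round is at least $y+D$. The expectation is therefore at least $y+D/K_0>y+K_1$. ■

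### C. Delay performance

*Proposition 4.2:* The equilibrium is stable.

*Proof:* Under the protocol, cycles are independent and identically distributed. Let $j(a)$ be the cycle containing the absolute slot $a$. By (12) and Remark 2.1,

$$J_a(\sigma_a)\le\frac B\lambda E\big[n_aY_{j(a)}\big]+B\,EX_{j(a)}, \tag{14}$$

since $X_{j(a)}$ is independent of $n_a$.

For the first term, sum over the round $s$ after which the cycle starts. A cycle starts there with probability at most one, and different values of $s$ give different positions of slot $a$ within the cycle. In terms of a single cycle,

$$E\big[n_aY_{j(a)}\big]\le\sum_{i\ge1}E[n_iY;\,BF\ge i]=E[A_FY].$$

Wald's second identity gives $E(A_F-\lambda BF)^2=\lambda B\,EF$. By Proposition 3.4(i), both $A_F$ and $Y$ are square integrable, so this bound is finite.

For the second term, let $x_s=\sum_jE[X_j;\,T_{j-1}=s]$. Then

$$EX_{j(a)}=\sum_{s:\,sB<a}x_sP(BF\ge a-sB)\le EF\cdot\sup_sx_s.$$

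Unfolding (11) gives

$$X_j\le\sum_{i=1}^{j-1}(N_{j-i}+\dots+N_{j-1}-iD)^+.$$

Fix $i$ and condition on the total length $r$ of the $i$ cycles in this term. They are independent of $T_{j-1-i}$, and $\sum_jP(T_{j-1-i}=s-r)\le1$. Hence

$$x_s\le\sum_{i\ge1}E(N_1+\dots+N_i-iD)^+.$$

By Proposition 3.3(i), each $N_j$ is stochastically dominated by a geometric variable of mean $K_0<D$. Chernoff's bound shows that the terms of this series decrease exponentially. Both terms of (14) are therefore bounded uniformly in $a$. ■

Propositions 4.1 and 4.2 complete the proof of Theorem 2.1.

## V. Conclusions

The AP of [1] enforces efficient access by measuring and punishing individual saturated stations. We showed that its role as arbitrator extends to anonymous stations with Poisson arrivals. With error-free feedback, free headers and the ability to hold packets, it can sustain every rate below the cooperative capacity in an exact equilibrium with bounded expected delay. For $\ell=1$ this includes all rates below 0.487. Any higher rate reached by a cooperative algorithm carries over to selfish stations, even though the capacity itself is unknown.

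The theorem is an existence result. It gives neither an explicit protocol nor a practical delay bound, and it does not exclude other equilibria or deviations by coalitions. Logs can be as long as a cycle, and the response to impossible histories would not tolerate channel errors. We leave open whether headers can be removed, and how much of the capacity can be reached by ACK suppression alone.
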